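# Estimating Causal Effects Using Signed Weighting Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting operators estimate causal effects beyond the back-door setting by averaging over a reweighted sample, and their weights are positive by definition. We ask what positivity costs under the surrogate criterion with $D$ covariates. Positive weights can require $e^{\Omega(D)}$ samples even when hidden confounding is weak. We construct signed weights that avoid this cost without any model for the outcome. Suppose the covariates are independent, no single covariate changes the propensity by more than a constant factor, and the hidden confounders take $K$ values. Then the worst-case sample size for accuracy $\varepsilon$ is $\exp\Theta\big(\sqrt{D\log(K/\varepsilon)}\big)$ whenever $\log(K/\varepsilon)\le D$. Subexponential bounds extend to weakly dependent covariates and to continuous confounders of bounded strength. If the propensity factorizes, the sample size is polynomial in $D$, and we determine its exponent to first order as $\varepsilon\to0$. The matching lower bounds hold for all estimators.

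## 1 Introduction

An identification formula is useful only if it can be evaluated from the samples at hand. In the back-door setting, a standard way to do so is stabilized weighting (Robins, Hernán, and Brumback 2000). Jung, Tian, and Bareinboim (2020) abstracted this method into a *weighting operator* and gave graphical criteria for its use. Their *surrogate criterion* applies to the graph

$$\mathbf Z\to\mathbf R\to X\to Y,\qquad \mathbf Z\leftrightarrow X,\qquad \mathbf Z\leftrightarrow Y,\tag{1}$$

also known as the napkin graph. After each sample is weighted by $P(\mathbf r)/P(\mathbf r|\mathbf z)$, the conditional mean of $Y$ given $X=x$ is the causal mean.

Later work supplied estimators for all identifiable effects (Jung, Tian, and Bareinboim 2021; Bhattacharya, Nabi, and Shpitser 2022). For graph (1), Helske, Tikka, and Karvanen (2021) studied the choice of $\mathbf r$, and Guo et al. (2025) developed the efficiency theory. These methods rely on overlap, which deteriorates with dimension (D'Amour et al. 2021; see also Kramer, Kennedy, and Opper 2026). Importance weighting then needs exponentially many samples (Chatterjee and Diaconis 2018), and for unrestricted outcomes poor overlap limits every estimator (Ma et al. 2021). Two examples will guide the discussion.

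**Example 1: Noisy-copy design.** Let $X$ be a surrogate endpoint, $Y$ a clinical endpoint, and $\mathbf R$ a regimen of $D$ drugs, each prescribed in response to one baseline marker. Take $\mathbf Z$ uniform on $\{\pm1\}^D$ and $R_i=Z_iV_i$, where the signs $V_i$ are independent of each other and of $\mathbf Z$, with mean $\rho\in(0,1)$. Each drug has good overlap. Nevertheless, the stabilized weight has second moment $(1-\rho^2)^{-D}$. □

**Example 2: Logistic designs.** Let $\mathbf Z\in\{\pm1\}^D$, and let the $R_j$ be conditionally independent signs with log-odds $\sum_i a_{ji}Z_i$. Changing $Z_i$ changes $P(\mathbf r|\mathbf z)$ by a factor of at most $\exp(2\sum_j|a_{ji}|)$. Even when these factors are bounded, the weight can be exponentially large. □

Negative weights are known to help when the outcome regression is restricted, for instance to be additive (Swaminathan et al. 2017), of low degree (Cortez-Rodriguez, Eichhorn, and Yu 2023), or in a specified function class (Hirshberg and Wager 2021). We make no such restriction. We use the fact that, in graph (1), the covariates are tied to $(X,Y)$ only through $\mathbf R$ and the hidden confounders. This makes the outcome regression bilinear, a structure also exploited in matrix completion (Heiman, Schechtman, and Shraibman 2014; Simchowitz, Gupta, and Zhang 2023).

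To our knowledge, it has not been asked whether *the positivity of the weights is itself the source of the exponential cost* in this setting. We show that it is. Our contributions are:

1. We prove that positive weights need exponentially many samples in Example 1, even under weak confounding.
2. We introduce signed weighting operators. At fixed accuracy and confounding strength, they need $e^{O(\sqrt D)}$ samples for smooth designs with independent covariates, and $D^{O(1)}$ samples for factorized designs.
3. We prove matching lower bounds for arbitrary estimators. We also show that the conditions on confounding and on covariate dependence cannot be dropped.

Proofs are collected in the Appendix.

## 2 Preliminaries

A structural causal model (SCM) for graph (1) has independent hidden variables $U=(U_X,U_Y)$ and joint law

$$P(u_X)\,P(u_Y)\,P(\mathbf z|u)\,\pi(\mathbf r|\mathbf z)\,P(x|\mathbf r,u_X)\,P(y|x,u_Y).$$

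Here $\mathbf Z=(Z_1,\dots,Z_D)$ and $\mathbf R$ have finite ranges, $D\ge2$, $X\in\{\pm1\}$, and $Y\in[-1,1]$. The range of $U$ is arbitrary. We write $P_{\mathbf r}$ for the law under $do(\mathbf r)$. The target is $\psi=\mathbb E[Y|do(X=1)]$.

The *design* is the law $P(\mathbf z)\pi(\mathbf r|\mathbf z)$. It is strictly positive and, until Sec. 5, known. We fix $\delta\in(0,1/2]$ and require $P_{\mathbf r}(X=1)\ge\delta$ for all $\mathbf r$.

**Definition 1** (Confounding strength). The strength of an SCM is

$$\Big(\mathbb E_U\sum_{\mathbf z}\frac{(P(\mathbf z|U)-P(\mathbf z))^2}{P(\mathbf z)}\Big)^{1/2}.$$

For a given design, $\mathcal M(\gamma)$ is the set of SCMs of strength at most $\gamma$.

The strength is at most $\gamma$ if $|P(\mathbf z|u)/P(\mathbf z)-1|\le\gamma$ everywhere. It is at most $\sqrt{K-1}$ if $U$ takes $K$ values, because its square equals $\sum_{u,\mathbf z}P(\mathbf z|u)P(u|\mathbf z)-1$. Neither condition restricts the form of the mechanisms for $X$ and $Y$.

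**Definition 2** (Sample complexity). For a given design, $N^*(\varepsilon,\gamma)$ is the least $N$ for which some estimator based on $N$ i.i.d. observations of $(\mathbf Z,\mathbf R,X,Y)$ satisfies $\mathbb E|\widehat\psi-\psi|\le\varepsilon$ throughout $\mathcal M(\gamma)$.

We write $e_j$ for the $j$th elementary symmetric polynomial, and we put

$$L=\log\frac{1+\gamma}{\varepsilon}.$$

## 3 Effect Estimation by Signed Weighting Operators

We first show what positive weights cannot do. We then define signed weights and construct them for two classes of designs.

### 3.1 The Limit of Positive Weights

A *positive-weight estimator* is a convex combination of the outcomes of the samples with $X=1$, and is arbitrary if there are none. Its coefficients may depend in any way on the design and on all observations of $(\mathbf Z,\mathbf R,X)$. This covers weighted means with true, estimated, clipped, or nonnegative balancing weights, pooled over $\mathbf r$ or not.

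**Theorem 1** (Positive weights). *In the noisy-copy design, let $0<\gamma\le1$. There is an SCM in $\mathcal M(\gamma)$ on which every positive-weight estimator satisfies*

$$\mathbb E|\widehat\psi-\psi|\ge\gamma(\rho-t)\big(1-2^{-N}-Ne^{-t^2D/2}\big)\qquad\text{for all }0<t<\rho.$$

*In particular, the error is at least $\gamma\rho/4$ whenever $2\le N\le e^{\rho^2D/8}/4$.*

In this SCM the unweighted conditional mean has bias $\gamma\rho$. Thus, with $e^{o(D)}$ samples, positive weights remove only a vanishing fraction of the bias.

### 3.2 Signed Weighting Operator

**Definition 3** (Signed weight). A signed weight is a real function $\mathcal W(\mathbf z,\mathbf r)$ with $\mathbb E[\mathcal W|\mathbf R]=1$. Its *imbalance* is

$$\beta(\mathcal W)=\sup_{|f|\le1}\ \operatorname{Var}\big(\mathbb E[\mathcal Wf(\mathbf R)\mid\mathbf Z]\big)^{1/2}.$$

**Definition 4** (Empirical signed weighting operator). The estimator $\widehat\psi_{\mathcal W}$ is

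$$\frac{\sum_{i=1}^N\mathcal W_{(i)}\,\mathbf 1\{X_{(i)}=1\}\,Y_{(i)}}{\sum_{i=1}^N\mathcal W_{(i)}\,\mathbf 1\{X_{(i)}=1\}},$$

projected onto $[-1,1]$. It is $0$ if the denominator vanishes.

**Proposition 1.** *For every signed weight and every SCM in $\mathcal M(\gamma)$,*

$$\mathbb E|\widehat\psi_{\mathcal W}-\psi|\le\frac4\delta\Big(\gamma\,\beta(\mathcal W)+\sqrt{\mathbb E[\mathcal W^2]/N}\Big).\tag{2}$$

The stabilized weight has zero imbalance and a very large second moment. We will accept a small imbalance in exchange for a much smaller second moment.

### 3.3 Smooth Designs and Weighting

**Definition 5** (Smooth design). A design is $\lambda$-smooth if $\pi(\mathbf r|\mathbf z')\le\lambda\,\pi(\mathbf r|\mathbf z)$ for all $\mathbf r$ whenever $\mathbf z$ and $\mathbf z'$ differ in one coordinate.

Formally, this is the condition of differential privacy (Dwork et al. 2006). It covers Example 2, and it covers Example 1 with $\lambda=(1+\rho)/(1-\rho)$.

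Let $E_i$ be conditional expectation under $P(\mathbf z)$ given all covariates except $Z_i$. Then $T=D^{-1}\sum_iE_i$ is the transition operator of the Gibbs sampler. As an average of orthogonal projections, it is self-adjoint with eigenvalues in $[0,1]$.

Let $\tau\ge2$ be such that the eigenvalues of $T$ on mean-zero functions are at most $1-1/\tau$. This relaxation time measures dependence among the covariates. For independent covariates, one can take $\tau=D$.

**Definition 6** (Polynomial weight). For a polynomial $p$ with $p(1)=1$, let

$$\mathcal W_p(\mathbf z,\mathbf r)=\frac{[\,p(T)\,\pi(\mathbf r|\cdot)\,](\mathbf z)}{\pi(\mathbf r|\mathbf z)}.\tag{3}$$

The choice $p(t)=t^m$ gives a positive weight, which tends to the stabilized weight on the time scale $m\approx\tau$. A polynomial with coefficients of both signs needs only $m\approx\sqrt\tau$. This is Chebyshev acceleration (Golub and Varga 1961; Carne 1985). Since each step can enlarge the weight by a constant factor, the saving appears in the exponent of the sample size. Perturbing covariates and then extrapolating is also the idea behind SIMEX (Cook and Stefanski 1994).

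**Theorem 2** (Smooth designs). *For every $\lambda$-smooth design and every $m\ge1$, there is a polynomial $p$ of degree at most $m$ with*

$$|\mathcal W_p|\le(22\lambda)^m,\qquad \beta(\mathcal W_p)\le2e^{-2m/\sqrt\tau}.$$

*If the covariates are independent and $m\le D$, the second bound can be replaced by $3e^{-c_0m^2/D}$, where $c_0>0$ is an absolute constant.*

**Corollary 1.** *Let $\varepsilon\le1/200$. For every $\lambda$-smooth design, a signed weighting operator attains*

$$\log N^*(\varepsilon,\gamma)\le C\sqrt\tau\,L.$$

*If the covariates are independent and $L\le D$, one attains*

$$\log N^*(\varepsilon,\gamma)\le C\sqrt{DL}.$$

*The constant $C$ depends only on $\lambda$ and $\delta$.*

For example, with independent covariates and fixed $\varepsilon$, the sample size is subexponential whenever the hidden confounders can be encoded in $o(D)$ bits.

The strength need not be known. Choosing $m=\lfloor\log N/(4\log(22\lambda))\rfloor$ keeps the square root in Eq. (2) below $N^{-1/4}$, and the bound then holds for every $\gamma$ at once.

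### 3.4 Factorized Designs and Weighting

**Definition 7** (Factorized design). A design is $\rho$-factorized, with $0<\rho<1$, if $\mathbf R=(R_1,\dots,R_D)$, the pairs $(Z_i,R_i)$ are independent, and each pair has maximal correlation at most $\rho$. The last condition means that $\operatorname{Var}\mathbb E[f(R_i)|Z_i]\le\rho^2\operatorname{Var}f(R_i)$ for every $f$.

Put $\omega_i=P(r_i)/P(r_i|z_i)$. The stabilized weight expands as

$$\prod_i\omega_i=\sum_{j=0}^D e_j(\omega_1-1,\dots,\omega_D-1).$$

We keep the first few terms and taper them by binomial tails. This is Euler summation, as used in species estimation by Efron and Thisted (1976) and Orlitsky, Suresh, and Wu (2016).

**Definition 8** (Tapered weight). For $m\ge0$ and $J\sim\mathrm{Binomial}(m+1,1-\rho^2)$, let

$$\mathcal W_m=\sum_{j=0}^m\frac{\Pr(J>j)}{\Pr(J>0)}\;e_j(\omega_1-1,\dots,\omega_D-1).\tag{4}$$

**Theorem 3** (Factorized designs). *In a $\rho$-factorized design with $\operatorname{Var}\omega_i\le\nu$ for all $i$, the function $\mathcal W_m$ is a signed weight, and*

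$$\beta(\mathcal W_m)\le\frac{\rho^{m+1}}{\sqrt{1-\rho^{2m+2}}},\qquad \mathbb E[\mathcal W_m^2]\le\sum_{j=0}^m\binom Dj\nu^j.$$

*Hence, for fixed $m,\rho,\nu$ and $\gamma>0$, a sample of size $O(D^m)$ gives error at most $8\gamma\rho^{m+1}/(\delta\sqrt{1-\rho^2})$.*

Without the taper, the case $m=1$ has the form of the pseudoinverse weight of Swaminathan et al. (2017), which is unbiased for additive outcomes. Thm. 3 allows interactions of every order.

## 4 Optimality of Signed Weighting Operators

The next results apply to all estimators, including those that know the design and $\gamma$.

**Theorem 4** (Optimality for smooth designs). *Let $\lambda>1$, $\gamma\ge1$, $\varepsilon\le1/200$ and $L\le D$. There is a $\lambda$-smooth logistic design with independent covariates for which*

$$\log N^*(\varepsilon,\gamma)\ge c\sqrt{DL},$$

*where $c>0$ depends only on $\lambda$. The bound holds even if $U$ is restricted to at most $4(1+2\gamma^2)$ values.*

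Together with Cor. 1, this determines the worst-case sample complexity over $\lambda$-smooth designs with independent covariates. In particular, for confounders with at most $K\ge12$ values and $\log(K/\varepsilon)\le D$, it is

$$\exp\Theta\Big(\sqrt{D\log(K/\varepsilon)}\Big).$$

**Theorem 5** (Optimality for factorized designs). *In the noisy-copy design, let $\lambda=(1+\rho)/(1-\rho)$, $0<\gamma\le1$ and $m\ge0$. There are $c,D_0>0$, depending only on $\rho$ and $m$, such that*

$$N^*(\varepsilon,\gamma)\ge cD^{m+1}\qquad\text{if }D\ge D_0\text{ and }\varepsilon\le\frac{\gamma\rho^{m+1}}{8\sqrt{\lambda(m+1)}}.$$

Thms. 3 and 5 describe a staircase. For $D^m\ll N\ll D^{m+1}$, the minimax error is $\gamma\rho^{m+1}$, up to a factor $O(\sqrt{m+1})$. So each additional factor of $D$ in the sample size reduces the error by about a factor of $\rho$.

It follows that for every fixed $\gamma>0$, the lower and upper limits of $\log N^*/\log D$ as $D\to\infty$ both equal

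$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\qquad(\varepsilon\to0).$$

The exponential cost returns if either the confounding or the dependence among covariates is unrestricted.

**Proposition 2.** *Let $\varepsilon\le1/16$.*

*(a) In the noisy-copy design, $N^*(\varepsilon,\infty)\ge(1-\rho^2)^{-D/2}$.*

*(b) Keep the same propensity, let $D$ be odd, and let $\mathbf Z$ be an equal mixture of i.i.d. signs with mean $1/2$ and i.i.d. signs with mean $-1/2$. Then $N^*(\varepsilon,1)\ge e^{\rho^2D/8}/2$.*

## 5 Empirical Signed Weights

### 5.1 Computing and Estimating the Weights

The tapered weight takes $O(Dm)$ arithmetic operations. For a polynomial weight with $p(t)=\sum_{i\le m}p_it^i$, run the Gibbs sampler for $m$ steps from the observed $\mathbf Z^0=\mathbf Z$ and use

$$\sum_{i=0}^mp_i\,\frac{\pi(\mathbf R|\mathbf Z^i)}{\pi(\mathbf R|\mathbf Z)}.$$

Given the observation, this has mean $\mathcal W_p$. Its absolute value is at most $\|p\|_\lambda:=\sum_i|p_i|\lambda^i$, which is at most $(22\lambda)^m$ for the polynomials of Thm. 2. Cor. 1 therefore holds for this randomized weight.

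The design may also be estimated.

**Proposition 3.** *In a $\lambda$-smooth design, suppose that estimates of $\pi$ and of all $P(z_i|\mathbf z_{-i})$ are everywhere within a factor $e^{\pm\alpha}$ of the truth. Using them in Eq. (3), with $\deg p\le m$, adds at most*

$$(4/\delta)\,(e^{(m+2)\alpha}-1)\,\|p\|_\lambda$$

*to the bound (2). The estimates may come from the same sample.*

Thus estimates with $\alpha\le D^{O(1)}/\sqrt N$ change only the constant in Cor. 1.

### 5.2 Numerical Illustration

The table evaluates the bounds of Thm. 3 for Example 1 with $D=1000$ and $\rho=1/3$, so that $\nu=1/8$. The entries are calculated, not simulated.

| Weight | Imbalance | Second moment |
|---|---|---|
| $\mathcal W_0$ (unweighted) | $\le0.354$ | $1$ |
| $\mathcal W_1$ | $\le0.112$ | $\le126$ |
| $\mathcal W_2$ | $\le0.038$ | $\le7{,}931$ |
| $\mathcal W_3$ | $\le0.013$ | $\le332{,}476$ |
| Stabilized | $0$ | $\approx1.4\times10^{51}$ |

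## 6 Conclusions

Under the surrogate criterion, requiring positive weights can turn a polynomial estimation problem into an exponential one. Signed weights attain the optimal worst-case order of $\log N$ for smooth designs with independent covariates, and the optimal leading exponent for the noisy-copy design.

Some questions remain. For dependent covariates, we have not shown that the bound $\sqrt\tau\,L$ is tight in both parameters. The sharp polynomial exponent is proved only for a known design. It is also open how signed weights behave under composition of operators.

# Appendix

## A Proofs of the Upper Bounds

Inner products are taken in $L^2(P(\mathbf z))$. We write $\ell_u(\mathbf z)=P(\mathbf z|u)/P(\mathbf z)$, $\pi_{\mathbf r}=\pi(\mathbf r|\cdot)$, and $\Pi f=\sum_{\mathbf r}f(\mathbf r)\pi_{\mathbf r}$.

**Proof of Prop. 1.** Let $h(X,Y)$ satisfy $|h|\le1$. Put

$$f_u(\mathbf r)=\mathbb E[h|\mathbf r,u],\qquad G_u(\mathbf z)=\sum_{\mathbf r}\pi(\mathbf r|\mathbf z)\,\mathcal W(\mathbf z,\mathbf r)\,f_u(\mathbf r).$$

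The factorization of the SCM gives $\mathbb E[\mathcal Wh]=\mathbb E_U\langle\ell_U,G_U\rangle$. Since $\mathbb E[\mathcal W|\mathbf R]=1$,

$$\mathbb E_U\langle1,G_U\rangle=\sum_{\mathbf r}P(\mathbf r)\,\mathbb E_{P_{\mathbf r}}[h]=:\mu(h).$$

The function $\ell_u-1$ has mean zero, so $|\langle\ell_u-1,G_u\rangle|\le\|\ell_u-1\|\,\beta(\mathcal W)$. By Jensen's inequality, $|\mathbb E[\mathcal Wh]-\mu(h)|\le\gamma\beta(\mathcal W)$. The sample mean $\bar h$ of $\mathcal Wh$ therefore satisfies

$$\mathbb E|\bar h-\mu(h)|\le\gamma\beta(\mathcal W)+\sqrt{\mathbb E[\mathcal W^2]/N}.\tag{5}$$

Take $h_1=\frac12(Y-\psi)\mathbf 1\{X=1\}$ and $h_2=\mathbf 1\{X=1\}$. Independence of $U_X$ and $U_Y$ gives $\mu(h_1)=0$, and $\mu(h_2)\ge\delta$ by assumption. The error $d=|\widehat\psi_{\mathcal W}-\psi|$ satisfies $d\le2$ and $d|\bar h_2|\le2|\bar h_1|$. Hence

$$\delta d\le2|\bar h_1|+2|\bar h_2-\mu(h_2)|.\tag{6}$$

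Take expectations and apply Eq. (5). □

**Lemma 1.** *Let $p(1)=1$ and $\deg p\le m$.*

*(a) $\mathcal W_p$ is a signed weight, and $\mathbb E[\mathcal W_pf(\mathbf R)|\mathbf Z]=p(T)\Pi f$.*

*(b) In a $\lambda$-smooth design, $|\mathcal W_p|\le\|p\|_\lambda$.*

*(c) If $m\ge1$ and $|p|\le1$ at the points $0,h,\dots,mh\in[0,1]$, where $h\ge1/(2m)$, then $\|p\|_\lambda\le(22\lambda)^m$.*

*Proof.* (a) The operator $T$ preserves means, so $\langle1,p(T)\pi_{\mathbf r}\rangle=P(\mathbf r)$. This says that $\mathbb E[\mathcal W_p|\mathbf R]=1$. The second identity follows by linearity.

(b) A Gibbs step changes at most one coordinate, so $0\le T^i\pi_{\mathbf r}\le\lambda^i\pi_{\mathbf r}$.

(c) The norm $\|\cdot\|_\lambda$ is submultiplicative, and $\|t-ih\|_\lambda\le2\lambda$. Lagrange interpolation and $m!\ge(m/e)^m$ give

$$\|p\|_\lambda\le\sum_{j=0}^m\frac{(2\lambda)^m}{h^m\,j!\,(m-j)!}=\frac{(4\lambda)^m}{h^m\,m!}\le(8e\lambda)^m\le(22\lambda)^m.\qquad\square$$

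For independent covariates we use the orthogonal ANOVA decomposition $L^2=\bigoplus_SH_S$. The space $H_S$ consists of the functions of $(z_i)_{i\in S}$ that have mean zero in each of those coordinates. The projections $I-E_i$ commute, and

$$\Lambda:=D(I-T)=\sum_i(I-E_i)$$

acts on $H_S$ as multiplication by $|S|$.

**Proof of Thm. 2.** If $|f|\le1$, then $\|\Pi f\|\le1$. By Lemma 1(a), $\beta(\mathcal W_p)$ is therefore at most the maximum of $|p|$ over the eigenvalues of $T$ on mean-zero functions.

Let $g=1/\tau$, let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$, and set

$$p(t)=\mathsf C_m\Big(\frac{2t}{1-g}-1\Big)\Big/\mathsf C_m\Big(\frac{1+g}{1-g}\Big).$$

The denominator is at least $\frac12\big(\frac{1+\sqrt g}{1-\sqrt g}\big)^m\ge\frac12e^{2m\sqrt g}$. Thus $|p|\le2e^{-2m\sqrt g}$ on $[0,1-g]$. Also $p(1)=1$ and $|p|\le1$ on $[0,1]$. Lemma 1 with $h=1/m$ proves the first claim.

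For the second claim we use the polynomial form of small-error quantum search (Buhrman et al. 1999; see de Wolf 2008):

> There is an absolute constant $C_0\ge2$ such that, for every $\eta\in[2^{-D},1/3]$, some real polynomial $q$ of degree at most $C_0\sqrt{D\log(1/\eta)}$ has $q(0)=1$ and $|q(k)|\le\eta$ for $k=1,\dots,D$.

Put $\eta=\exp(-m^2/(C_0^2D))$, which is at least $2^{-D}$. If $\eta>1/3$, take $p=1$, whose imbalance is at most $1\le3\eta$. Otherwise take $p(t)=q(D(1-t))$. Then $p(T)=q(\Lambda)$, so $\beta(\mathcal W_p)\le\eta$. Moreover, $|p|\le1$ at all multiples of $1/D$ in $[0,1]$, so Lemma 1(c) applies with $h=\lfloor D/m\rfloor/D$. □

**Proof of Cor. 1.** By Prop. 1, it suffices to have

$$\gamma\beta(\mathcal W_p)\le\delta\varepsilon/8,\qquad N\ge(8/(\delta\varepsilon))^2(22\lambda)^{2m}.$$

Thm. 2 gives the first condition with $m=O(\sqrt\tau L)$ in general, and with $m=O(\sqrt{DL})$ for independent covariates. If the latter value exceeds $D$, use the stabilized weight, which has zero imbalance and is at most $\lambda^D\le\lambda^m$. Finally, $\log(1/\varepsilon)\le L$, and $L\le\sqrt{DL}$ when $L\le D$. □

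**Proof of Thm. 3.** Put $t_j=\Pr(J>j)/\Pr(J>0)\in[0,1]$. The variables $\omega_i-1$ are independent with mean zero, so their products over distinct subsets are orthogonal. This proves the bound on the second moment.

Let $q(k)=\sum_{j=0}^m(-1)^jt_j\binom kj$, so that $q(0)=1$. We have

$$\binom\Lambda j=\sum_{|S|=j}\prod_{i\in S}(I-E_i),\qquad \frac{\prod_{i\in S}(E_i-I)\,\pi_{\mathbf r}}{\pi_{\mathbf r}}=\prod_{i\in S}(\omega_i-1).$$

Hence $\mathcal W_m=q(\Lambda)\pi_{\mathbf r}/\pi_{\mathbf r}$, which is a signed weight by Lemma 1(a).

Let $f=\sum_Sf_S$ be the ANOVA decomposition of $f$ under the product law of $\mathbf R$. The operator $\Pi$ is a tensor product. Each factor preserves constants and means, and contracts mean-zero functions by $\rho$. Thus $\Pi f_S\in H_S$ and $\|\Pi f_S\|^2\le\rho^{2|S|}\mathbb E[f_S^2]$. It follows that

$$\beta(\mathcal W_m)\le\sup_{k\ge1}\rho^k|q(k)|.\tag{7}$$

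For $|y|<1$, put $w=-y/(1-y)$. Since $\sum_k\binom kjy^k=y^j/(1-y)^{j+1}$,

$$\sum_{k\ge0}q(k)y^k=(1-w)\sum_jt_jw^j=\frac{1-\mathbb E[w^J]}{\Pr(J>0)}.$$

Here $\mathbb E[w^J]=\big(\frac{\rho^2-y}{1-y}\big)^{m+1}$. Substituting $y=\rho s$ gives

$$\sum_{k\ge0}\rho^kq(k)s^k=\frac{1-\rho^{m+1}B(s)^{m+1}}{1-\rho^{2m+2}},\qquad B(s)=\frac{\rho-s}{1-\rho s}.\tag{8}$$

We have $|B|=1$ on the unit circle and $B(0)=\rho$. By Parseval's identity, the squares of the nonconstant Taylor coefficients of $B^{m+1}$ sum to $1-\rho^{2m+2}$. Therefore

$$\sum_{k\ge1}\rho^{2k}q(k)^2=\frac{\rho^{2m+2}}{1-\rho^{2m+2}}.$$

Eq. (7) now gives the imbalance bound. The last assertion follows from Prop. 1. □

**Proof of Prop. 3.** The ratio $T^i\pi_{\mathbf r}/\pi_{\mathbf r}$ is a sum of positive terms. Each term is $D^{-i}$ times a product of $i$ conditional probabilities, one propensity, and one reciprocal propensity. Its estimate is thus within a factor $e^{\pm(i+2)\alpha}$ of the truth.

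The weight consequently changes by at most $(e^{(m+2)\alpha}-1)\|p\|_\lambda$, and so do $\bar h_1$ and $\bar h_2$. Eq. (6) holds for every sample and every choice of weights, which proves the claim. □

## B Proofs of the Lower Bounds

The minimax bounds use Le Cam's two-point method. In each case, an SCM with no causal effect imitates an unconfounded SCM with a positive effect. The use of analytic functions to build such pairs follows the practice in population recovery (Polyanskiy, Suresh, and Wu 2017).

**Lemma 2.** *Let $4\varepsilon\le\eta\le1/2$. Suppose $\mathcal M(\gamma)$ contains an SCM with $\psi=0$, $Y\in\{\pm1\}$, and*

$$P(x,y|\mathbf z,\mathbf r)=\tfrac14\big[1+xy\,(\eta-\Delta(\mathbf z,\mathbf r))\big].$$

*Then $N^*(\varepsilon,\gamma)\ge3/(8\,\mathbb E[\Delta^2])$.*

*Proof.* Consider the unconfounded SCM with the same design in which $X$ is an independent fair sign and $Y$ is a sign with conditional mean $\eta X$. It has $\psi=\eta$. The $\chi^2$ divergence of the first observed law from the second is

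$$\mathbb E[\Delta^2]/(1-\eta^2)\le\tfrac43\mathbb E[\Delta^2].$$

Suppose $N<3/(8\mathbb E[\Delta^2])$. Since KL divergence is at most $\chi^2$ divergence, Pinsker's inequality puts the two sample laws at total variation distance less than $1/2$. The two risks of any estimator then sum to more than $\eta/2\ge2\varepsilon$. □

**Lemma 3.** *In the noisy-copy design, let $c_1,\dots,c_D$ be real numbers with $0<a:=\sum_k|c_k|\le1$. There is an SCM in $\mathcal M(a)$ with $\psi=0$, $Y\in\{\pm1\}$, and*

$$P(x,y|\mathbf z,\mathbf r)=\frac14\Big[1+xy\sum_kc_k\frac{e_k(\mathbf v)}{\binom Dk}\Big],\qquad v_i=z_ir_i.$$

*Proof.* Draw $k$ with probability $|c_k|/a$, and then a uniform $k$-subset $S$ of the coordinates. Let $\sigma$ and $\zeta$ be independent fair signs. Write $z_S=\prod_{i\in S}z_i$, and similarly $r_S$ and $v_S$. Set $U_X=(S,\sigma)$, $U_Y=\zeta$, and

$$\ell_U(\mathbf z)=1+a\operatorname{sgn}(c_{|S|})\,\sigma\zeta z_S,\qquad X=\sigma R_S,\qquad Y=\zeta.$$

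Each $\ell_u$ is a density with $\|\ell_u-1\|=a$, and $\mathbb E_U\ell_U=1$. So the design is the required one and the strength is $a$. Also $\psi=0$ and $P_{\mathbf r}(X=1)=1/2$.

Given $(\mathbf z,\mathbf r)$, the law of $U$ has density $\ell_u(\mathbf z)$ with respect to its prior. Averaging over $\sigma$ and $\zeta$ gives conditional mean zero for both $X$ and $Y$. It gives conditional mean $\mathbb E_S[a\operatorname{sgn}(c_{|S|})v_S]$ for $XY$. These three means determine the stated law. □

**Proof of Thm. 1.** Apply Lemma 3 with $c_1=\gamma$ and all other $c_k=0$. Then $\psi=0$, while

$$\mathbb E[Y|\mathbf z,\mathbf r,X=1]=\gamma\bar v,\qquad \bar v=D^{-1}\sum_iv_i.$$

By Hoeffding's inequality, with probability at least $1-2^{-N}-Ne^{-t^2D/2}$, some sample has $X=1$ and every sample has $\bar v\ge\rho-t$. Condition on all observations of $(\mathbf Z,\mathbf R,X)$. On this event, every positive-weight estimator has conditional mean at least $\gamma(\rho-t)$. The last assertion is the case $t=\rho/2$. □

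**Proof of Thm. 5.** Let $B$ be as in Eq. (8), write $B^{m+1}=\sum_kb_ks^k$, and put $M=\lambda(m+1)$. On the unit circle, $|B|=1$ and $|B'|\le\lambda$. Hence $\sum_kb_k^2=1$ and $\sum_kk^2b_k^2\le M^2$. By Cauchy–Schwarz,

$$\Big(\sum_{k\ge1}|b_k|\Big)^2\le\sum_k(M^2+k^2)b_k^2\cdot\sum_{k\ge1}\frac1{M^2+k^2}\le2M^2\int_0^\infty\frac{dt}{M^2+t^2}<4M.$$

The Taylor coefficients of $(1-\rho s)^{-m-1}$ are absolutely summable. Replace this factor of $B^{m+1}$ by a sufficiently long Taylor polynomial. The result is a polynomial $\Phi_0$, depending only on $\rho$ and $m$, such that:

- $\Phi_0(0)=\rho^{m+1}$;
- $(s-\rho)^{m+1}$ divides $\Phi_0$;
- its nonconstant coefficients have absolute sum at most $2\sqrt M$.

Let $n=\deg\Phi_0$ and $D\ge n$. Write

$$\Phi(s)=\frac{\gamma\,\Phi_0(s)}{2\sqrt M}=\eta-\sum_{k=1}^nc_ks^k=\sum_{j=m+1}^n\phi_j(s-\rho)^j.$$

Then $4\varepsilon\le\eta\le1/2$ and $0<\sum_k|c_k|\le\gamma$. Lemma 3 supplies the SCM needed in Lemma 2, with

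$$\Delta=\eta-\sum_kc_k\,e_k(\mathbf v)\Big/\binom Dk.$$

This is a symmetric multilinear polynomial in $\mathbf v$, and it equals $\Phi(s)$ at $\mathbf v=(s,\dots,s)$. Such a polynomial is determined by its values on the diagonal. Therefore

$$\Delta=\sum_{j=m+1}^n\phi_j\frac{e_j(v_1-\rho,\dots,v_D-\rho)}{\binom Dj},\qquad \mathbb E[\Delta^2]=\sum_{j=m+1}^n\frac{\phi_j^2(1-\rho^2)^j}{\binom Dj}.$$

The last sum is $O(D^{-m-1})$, with a constant depending only on $\rho$ and $m$. Apply Lemma 2. □

**Lemma 4.** *In any design, let $\Sigma(\mathbf Z)$ be a function taking $k\le1+2\gamma^2$ values. Let $A$ be an event determined by $(\Sigma(\mathbf Z),\mathbf R)$. Suppose its interventional mass $\sum_{\mathbf z}P(\mathbf z)\mathbf 1_A(\Sigma(\mathbf z),\mathbf r)$ does not depend on $\mathbf r$ and is at least $8\varepsilon$. Then*

$$N^*(\varepsilon,\gamma)\ge1/P(A),$$

*even if $U$ is restricted to at most $4k$ values.*

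*Proof.* Denote the interventional mass by $2\eta$. Let $\Sigma'$ have the law of $\Sigma(\mathbf Z)$, and let $\sigma$ and $\zeta$ be fair signs, all independent. Set $U_X=(\Sigma',\sigma)$ and $U_Y=\zeta$.

If $\sigma=\zeta$, draw $\mathbf Z$ from $P(\mathbf z)$. Otherwise draw it from $P(\mathbf z\mid\Sigma(\mathbf z)=\Sigma')$. Let $X$ be a sign with conditional mean $\sigma\mathbf 1_A(\Sigma',\mathbf R)$, and let $Y=\zeta$.

Given $(\sigma,\zeta)$, the covariates have law $P(\mathbf z)$. So the design is the required one, and $(\sigma,\zeta)$ is independent of $(\mathbf Z,\mathbf R)$. The squared strength is

$$\tfrac12\,\mathbb E[1/P(\Sigma')-1]=(k-1)/2\le\gamma^2.$$

Also $\psi=0$ and $P_{\mathbf r}(X=1)=1/2$. Averaging over the cases $\sigma=\zeta$ and $\sigma=-\zeta$ gives

$$\mathbb E[X|\mathbf z,\mathbf r,\zeta]=\zeta\big(\eta-\tfrac12\mathbf 1_A(\Sigma(\mathbf z),\mathbf r)\big).$$

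Lemma 2 applies with $\Delta=\frac12\mathbf 1_A$. □

**Proof of Thm. 4.** Let $\mathbf Z$ be uniform on $\{\pm1\}^D$, and put $\kappa=\frac12\log\lambda$. For $1\le b\le D$, form $b$ disjoint blocks of $n=\lfloor D/b\rfloor$ covariates, with sums $S_1,\dots,S_b$. Put $t=\sqrt n/2$, so that $bt\ge\sqrt{bD/8}$. Since $\mathbb E[S_i^4]\le3n^2$, the Paley–Zygmund inequality and symmetry give

$$\theta:=P(S_i\ge t)\ge3/32>1/11.$$

We construct two logistic designs. Both are $\lambda$-smooth, because flipping a covariate changes at most one log-odds, by $2\kappa$.

*Dependence on $\varepsilon$.* Take $b=\lfloor\log_{11}(1/(8\varepsilon))\rfloor$. Then $1\le b\le D$, and $b$ is at least a constant multiple of $\log(1/\varepsilon)$. Let $R$ be a single sign with log-odds $\kappa S$, where $S=\sum_iS_i$.

The event $A=\{RS\le-bt\}$ is determined by $R$ and a summary with at most three values. Its interventional mass is $P(S\ge bt)\ge\theta^b\ge8\varepsilon$ for both values of $r$. Its observational probability is at most $e^{-\kappa bt}$. By Lemma 4,

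$$\log N^*\ge\kappa\sqrt{bD/8}\ge c\sqrt{D\log(1/\varepsilon)}.\tag{9}$$

*Dependence on $\gamma$.* Put $c_1=\min\{1,(\kappa/122)^2\}$. If $c_1D<1$, then $L\le D<1/c_1$, and Eq. (9) already proves the theorem. Otherwise take

$$b=\min\{\lfloor c_1D\rfloor,\ \lfloor\log_3(1+2\gamma^2)\rfloor\}\ge1.$$

Since $\log(1+\gamma)\le D$, this is at least $c'\log(1+\gamma)$ for some $c'=c'(\lambda)>0$.

Let $R_1,\dots,R_b$ be conditionally independent signs with log-odds $\kappa S_i$. Call block $i$ *contrary* if $R_iS_i\le-t$, and let $A$ be the event that at least $\theta b/2$ blocks are contrary. It is determined by $\mathbf R$ and a summary with at most $3^b\le1+2\gamma^2$ values.

For any fixed $\mathbf r$, the number of contrary blocks is $\mathrm{Binomial}(b,\theta)$. This count has mean $\theta b$ and is at most $b$. So the interventional mass of $A$ is at least $\theta/2\ge3/64\ge8\varepsilon$.

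Under the design, blocks are contrary independently, each with probability at most $e^{-\kappa t}$. A union bound gives $P(A)\le2^be^{-\kappa t\theta b/2}$. By Lemma 4,

$$\log N^*\ge\frac{\kappa\sqrt{bD}}{61}-b\ge\frac{\kappa\sqrt{bD}}{122}\ge c\sqrt{D\log(1+\gamma)}.\tag{10}$$

One of $\log(1/\varepsilon)$ and $\log(1+\gamma)$ is at least $L/2$. So one of Eqs. (9) and (10) proves the theorem. □

**Proof of Prop. 2.** (a) Apply Lemma 4 with $\Sigma(\mathbf Z)=\mathbf Z$ and $A=\{\sum_iZ_iR_i\le0\}$. The interventional mass is at least $1/2$ and does not depend on $\mathbf r$. The Chernoff bound gives $P(A)\le(1-\rho^2)^{D/2}$.

(b) Let $\Sigma(\mathbf Z)$ be the majority sign of $\mathbf Z$, and let $A$ be the event that the majority signs of $\mathbf Z$ and $\mathbf R$ differ. By symmetry, the interventional mass is $1/2$. Within each mixture component, the $Z_i$ are i.i.d. with mean $\pm1/2$ and the $R_i$ are i.i.d. with mean $\pm\rho/2$. Hoeffding's inequality gives $P(A)\le e^{-D/8}+e^{-\rho^2D/8}\le2e^{-\rho^2D/8}$. Apply Lemma 4 with $k=2$. □
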